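\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\FIR}{\mathscr{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\gs}{\gamma_\star}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}

\title{The Exact Sample Complexity of Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, plant by plant, how much experimentation is needed to certify a
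controller for an $\Hinf$ specification. If the unknown dynamics may have memory
$r$, the noise variance is $\sigma^2$ and the allowed error probability is
$\delta$, then the necessary and sufficient input energy is
$(C+o(1))\,\sigma^2 r\log(1/\delta)$. Here $C$ is the least squared
$\mathcal{H}_2$-norm of an uncertainty weight for which robust synthesis is
feasible. The lower bound holds for all adaptive algorithms, and one algorithm
attains it without knowing the plant. We then evaluate $C$. For stabilization it
is the value of a minimum-energy control problem. For $\eps$-optimal control it
either obeys an explicit two-thirds power law, with no factor for the numbers of
inputs and outputs, or is polynomially smaller than the $\eps^{-2}$ cost of
identification. The same law gives the exact local minimax threshold when no
certificate is required. Robust synthesis reaches this threshold, while certainty
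equivalence can miss it by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A robust controller is designed from a model and a bound on the error of that
model. When both come from experiments, accuracy is paid for in data. Tu, Boczar,
Packard and Recht~\cite{tbpr} asked how accurately a plant has to be identified
before it can be controlled. They showed that estimating a finite impulse response
(FIR) of length $r$ to $\Hinf$ error $\eps$ takes
$\Theta(\sigma^2 r\log r/\eps^2)$ unit-energy experiments, and they observed in
simulation that rather inaccurate models give good controllers. They left open how
many samples a given closed-loop performance requires, and whether that number
must grow with the numbers of inputs and outputs.

A worst-case rate cannot explain their observation. Some plants are easier than
others, and a controller can trade margin at one frequency for margin at another.
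One would like the cost for each plant and each specification, minimized over all
ways of collecting and using data.

In this work we find that cost, including its leading constant. It is the value of
a deterministic synthesis problem: among the uncertainty weights that some
controller can tolerate, find the one with the smallest $\mathcal{H}_2$-norm. That
weight is also the best input signal. No method, model-based or not, can certify a
controller with less energy. The reason is that a controller returned by a
reliable learner must be robust to the uncertainty left by the learner's own
inputs.

\subsection{A sample complexity law for $\Hinf$ control}

We write $X(\om)$ for $X(e^{j\om})$. An integral without a stated measure is over
$[-\pi,\pi]$ with respect to $d\om/2\pi$. The spectral norm is $\|\cdot\|$, the
Frobenius norm is $|\cdot|$, and $|X|_\infty=\max_\om|X(\om)|$.

The plant $P=G_u+G$ has $q$ inputs and $p$ outputs, and both summands are
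real-rational and strictly proper. The part $G=\sum_{k\ge1}g_kz^{-k}$ is stable and
unknown. The part $G_u$ is known and has no poles on the unit circle; it is zero
for a stable plant. Let $\FIR_r$ be the set of filters $\sum_{k=1}^rg_kz^{-k}$, and
let $G_r\in\FIR_r$ be the truncation of $G$.

A query starts the plant at rest, applies a finite input, and records the output in
independent $N(0,\sigma^2I)$ noise. A \emph{learner} chooses each input sample as a
randomized function of everything seen so far, so closed-loop experiments are
allowed. It may stop and return a controller from a prescribed set $\cK$ of proper
real-rational controllers. Its cost $E$ is the total energy of its inputs, with
$E=\infty$ if it returns nothing. A query of energy $e$ can be simulated by
$\lceil e\rceil$ queries in the unit $\ell_2$-ball, so $E$ plays the role of the
sample count in~\cite{tbpr}.

For a controller $K$, put $Q=K(I+PK)^{-1}$ and
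\[
H(P,Q)=\begin{bmatrix}I-PQ\\Q\end{bmatrix}\begin{bmatrix}I&P\end{bmatrix},
\qquad f(\om,P,Q)=\|V_0(\om)+V_1(\om)H(P,Q)V_2(\om)\| .
\]
The controller stabilizes $P$ if $H(P,Q)$ is stable. Its performance is then
$J(P,K)=\max_\om f(\om,P(\om),Q(\om))$, and otherwise $J=\infty$. Let
$\gs=\gs(P)=\inf_{K\in\cK}J(P,K)$. The $V_i$ are fixed, real-rational and without
poles on the unit circle. We assume that control effort is penalized:
\begin{equation}\label{eq:coercive}
f(\om,P,Q)\ge c_0\|Q\|\quad\text{for some $c_0>0$, all $\om$, and all complex
matrices $P,Q$.}
\end{equation}
This covers mixed sensitivity design with an invertible control weight, as
in~\cite{tbpr}, and McFarlane--Glover loop-shaping, where $f=\|H\|$.

Fix a target level $\gamma$. A learner is \emph{$\delta$-sound} on a class
$\mathcal G$ if, for every $G\in\mathcal G$, it returns a controller with
$J(P,K)>\gamma$ with probability at most $\delta$. Throughout, $L=\log(1/\delta)$.
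For a stabilizing $K$ and a complex matrix $D$, let
\[
F_{P,K}(\om,D)=f\big(\om,\;P(\om)+D,\;Q(\om)(I+DQ(\om))^{-1}\big),
\]
with value $\infty$ if the inverse does not exist. This is the gain at frequency
$\om$ when the plant is off by $D$.

\begin{defn}[Price of a specification]
A \emph{weight} is a continuous positive definite $q\times q$ function $\Phi$ with
$\Phi(-\om)=\overline{\Phi(\om)}$. Its \emph{tube} at $\om$ is
$\{D:|D\Phi(\om)^{1/2}|\le1\}$. A stabilizing $K$ \emph{tolerates} $\Phi$ at
$(P,\gamma)$ if $F_{P,K}(\om,D)\le\gamma$ for all $\om$ and all $D$ in the tube.
The \emph{price} is
\[
C(P,\gamma)=\inf\Big\{\int\Tr\Phi:\ \text{some $K\in\cK$ tolerates $\Phi$ at
$(P,\gamma)$}\Big\}.
\]
We write $C_n(P,\gamma)$ for the same infimum over trigonometric polynomials of
degree less than $n$.
\end{defn}

If $\Phi=WW^*$, then tolerance is the frequency-wise test of robust performance
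against $|\Delta W|_\infty\le1$, and $\int\Tr\Phi=\|W\|_{\mathcal H_2}^2$. Uniform
approximation from above gives $C_n\downarrow C$. The function $C(P,\cdot)$ is
finite and nonincreasing on $(\gs,\infty)$, so it is continuous at all but
countably many levels.

\begin{thm}[Main result, exact sample complexity]\label{thm:main}
Let $r\to\infty$ and $\delta\to0$, at any relative speed. Let $G$ be any fixed FIR
filter for which $\gamma>\gs(P)$ is a continuity point of $C(P,\cdot)$, and let
$\eta>0$.
\begin{enumerate}[(a)]
\item There are learners, $\delta$-sound on $\FIR_r$ and not depending on $G$ or
$\eta$, with
\[\Pr\nolimits_G\big(E\le(C(P,\gamma)+\eta)\,\sigma^2rL\big)\to1 .\]
\item All learners that are $\delta$-sound on $\FIR_r$ satisfy
\[\Pr\nolimits_G\big(E\le(C(P,\gamma)-\eta)\,\sigma^2rL\big)\to0 .\]
\end{enumerate}
Both statements also hold for the class
$\{G:|g_k|\le\bar g\rho^k\text{ for all }k\}$ as $\rho\to1$, with
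$r=\frac1{1-\rho}\log\frac1{1-\rho}$ and any fixed stable $G$ with
$\max_k|g_k|<\bar g$.
\end{thm}

The set $\cK$ is arbitrary, so the theorem covers fixed-order and decentralized
design. It follows from two non-asymptotic bounds that are uniform over plants.
Their constants depend only on $M$, $\eta$, the dimensions and the $V_i$.

\begin{thm}[Main result, upper bound]\label{thm:upper}
For $M\ge1$ and $\eta\in(0,1)$ there are $\tau,A,r_0,\delta_0>0$ with the following
property. Let $r\ge r_0$, $\delta\le\delta_0$, $1\le n\le r$ and $\gamma\le M$.
There is a learner that is $\delta$-sound on
$\mathcal G=\{G:\sum_{k>r}|g_k|\le\tau/\sqrt n\}$ and that, for every
$G\in\mathcal G$ with $|P|_\infty\le M$ and $|G-G_n|_\infty\le\tau$, satisfies with
probability at least $1-\eta$
\[
E\le\big(C_n(P,\gamma-\eta)+\eta\big)\,\sigma^2(r+n)L+A\sigma^2n\log(2n).
\]
\end{thm}

\begin{thm}[Main result, lower bound]\label{thm:lower}
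For $M\ge1$ and $\eta\in(0,1)$ there are $B,r_0,\delta_0>0$ with the following
property. Let $r\ge r_0$, $\delta\le\delta_0$, $\gamma\le M$ and
$|P|_\infty\le M$. Suppose a learner is $\delta$-sound on the plants $G+\Delta$,
where $\Delta\in\FIR_r$ has coefficients of norm at most $B/r$. Then under $G$,
with probability at least $1-\eta$,
\[
E>\big(C_r(P,\gamma+\eta)-\eta\big)\,\sigma^2rL .
\]
\end{thm}

With $n=r$, both bounds apply to every $G\in\FIR_r$ with $|P|_\infty\le M$, however
rough its frequency response. They then differ by a factor of two, the slack
$\eta$, and an additive $O(\sigma^2r\log r)$.

We next evaluate the price near the optimum, with $\cK$ the set of all controllers.
Call $P$ \emph{regular} if $\gs>0$ is attained by a controller $K_\star$, and the
largest singular value of $T_\star=V_0+V_1H(P,Q_\star)V_2$ is simple on the peak
set $\Omega=\{\om:\|T_\star(\om)\|=\gs\}$. Simplicity is automatic for SISO mixed
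sensitivity and SISO loop-shaping, where $T_\star$ has rank one.

Suppose that $\Omega$ is the whole circle. Let $\alpha_\om$ and $\beta_\om$ be the
derivatives of $F$ with respect to $Q(\om)$ and $D$ at $(Q_\star(\om),0)$, and let
$s(\om)=\max_{|D|\le1}\beta_\om(D)$. Let $\cN$ be the set of even probability
measures $\nu$ such that $\int\alpha_\om(Q-Q_\star)\,d\nu=0$ for every stabilizing
controller. These measures are the Lagrange multipliers of the $\Hinf$ problem, and
can be read as spectra of worst-case disturbances. Write $\nu'$ for the density of
the absolutely continuous part of $\nu$, and set
\[
\kappa=\sup_{\nu\in\cN}\Big(\int(s\,\nu')^{2/3}\Big)^3,\qquad\kappa_0=\int s^2 .
\]
H\"older's inequality gives $\kappa\le\kappa_0$.

\begin{thm}[Main result, price of near-optimality]\label{thm:price}
If $P$ is regular, then one of the following holds as $\eps\to0$.
\begin{enumerate}[(a)]
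\item $\Omega$ is finite, and $C(P,\gs+\eps)=O(\eps^{-2+1/(2k)})$ for an integer
$k\ge1$.
\item $\Omega$ is the whole circle, and $\eps^2C(P,\gs+\eps)\to\kappa$. If $\cK$ is
replaced by $\{K_\star\}$, the limit is $\kappa_0$.
\end{enumerate}
\end{thm}

When $\nu$ is unique, the best input spectrum in case (b) is proportional to
$(s\nu')^{2/3}$, and it uses one input direction at each frequency.
Section~\ref{sec:examples} gives a plant with price $\Theta(\eps^{-3/2})$, plants
with $\kappa_0/\kappa$ arbitrarily large, and a dimension-free bound on $\kappa$.

The constant $\kappa$ also governs learning without a certificate. Suppose the
learner knows $G$, and the true plant is $P+\eps\Delta$ for an unknown
$\Delta\in\FIR_r$ with $|\Delta|_\infty\le R$. The learner must return a controller
using energy at most $c\,\sigma^2r\log r/\eps^2$. It \emph{succeeds} if
$J(P+\eps\Delta,K)\le\gs(P+\eps\Delta)+\eps$. We consider the worst-case
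probability of success, letting first $\eps\to0$ and then $r\to\infty$.

\begin{thm}[Main result, local minimax threshold]\label{thm:local}
Let $P$ be regular with $\Omega$ the whole circle. Suppose $\cN=\{\nu\}$, where
$\nu$ is absolutely continuous and has full support.
\begin{enumerate}[(a)]
\item If $c>\kappa$, then for every $R$, one prefiltered impulse experiment
followed by robust synthesis succeeds with probability tending to one.
\item If $c<\kappa$ and $R$ is large enough, the worst-case success probability of
every learner tends to zero.
\item If $c<\kappa_0$, then for every fixed prefilter, the optimal controller for
the estimate used in (a) succeeds with probability tending to zero.
\end{enumerate}
\end{thm}

\section{Related Work}

\subsection{Finite-sample guarantees for control}

Boczar, Matni and Recht~\cite{bmr} combined the estimates of~\cite{tbpr} with
robust synthesis and obtained an end-to-end upper bound for SISO FIR plants. Tu,
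Boczar and Recht~\cite{tbr} proved minimax lower bounds for estimating an
$\Hinf$-norm, including with adaptive inputs. The narrow-band perturbations in our
lower bounds come from~\cite{tbpr,tbr}. Peregudin and Dinh~\cite{pd} compare short
experiments with the best possible ones for robust stabilization from state data.
We know of no earlier matching bounds for individual plants in $\Hinf$ synthesis.

For smooth costs, instance-wise results exist. Following the fast rates of Mania,
Tu and Recht~\cite{mtr}, Wagenmaker, Simchowitz and Jamieson~\cite{wsj} showed that
certainty equivalence with task-directed exploration is instance-optimal up to
constants. Lee et al.~\cite{lee} give local minimax bounds for LQG that point to
the same conclusion. These results rest on the Hessian of the cost. The $\Hinf$
cost is not smooth at its optimum, and Theorem~\ref{thm:local} shows that the
conclusion changes.

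\subsection{Identification for control}

Control-oriented input design goes back to Gevers and Ljung~\cite{gl}, who used the
variance formula for high-order models~\cite{ljung}. The closest work to ours is
the least costly identification of Bombois et al.~\cite{b04,b06}, which seeks the
cheapest experiment whose confidence region lies within the uncertainty that a
controller can accept. Rojas et al.~\cite{rojas} study how the required input power
grows with the FIR order. The idea of pricing an uncertainty tube by its input
spectrum is due to this literature. Those works optimize within one identification
method, and the optimal design depends on the unknown plant. We minimize over the
controller as well, prove that no algorithm does better, and attain the value
without knowing the plant.

\subsection{Sequential testing and $\Hinf$ duality}

Soundness is the fixed-confidence requirement of pure exploration, where
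change-of-measure arguments give exact constants as $\delta\to0$ for finitely many
arms and answers~\cite{gk,dk}. Here the answers form an infinite-dimensional set,
and $r$ may grow arbitrarily faster than $1/\delta$. Retesting only the suspicious
coordinates is familiar from sequential sparse recovery~\cite{mn}. Flatness of the
optimal gain and dual optimality conditions are classical in $\Hinf$
optimization~\cite{hm}.

\section{Certifying a Controller from Noisy Experiments}

Section~\ref{sec:pert} collects the facts we need about perturbed loops.
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower}
proves Theorem~\ref{thm:lower}. We subtract the known response of $G_u$ from all
outputs. By conjugate symmetry it is enough to check frequencies in $[0,\pi]$.
Given $h\in(0,1)$, we split this interval into $N=\lceil\pi r/h\rceil$ equal
\emph{cells}.

We use two classical results. Bernstein's inequality states that
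$|X'|_\infty\le r|X|_\infty$ for a trigonometric polynomial of degree $r$. The
matrix Fej\'er--Riesz theorem states that a weight of degree less than $n$ equals
$WW^*$, where $W=\sum_{k=0}^{n-1}w_kz^{-k}$ is real and has a stable inverse.

\subsection{Perturbations of the closed loop}\label{sec:pert}

Write $Q_D=Q(I+DQ)^{-1}$. Direct multiplication gives $(Q_D)_{D'}=Q_{D+D'}$ and
\begin{equation}\label{eq:lft}
H(P+D,Q_D)=H(P,Q)+\begin{bmatrix}I-PQ\\Q\end{bmatrix}(I+DQ)^{-1}D
\begin{bmatrix}-Q&I-QP\end{bmatrix}.
\end{equation}

\begin{lem}\label{lem:pert}
There is a nondecreasing function $\Lambda=\Lambda(M)\ge1$ such that the following
hold whenever $K$ stabilizes $P$ and $\Delta$ is stable.
\begin{enumerate}[(a)]
\item If $|P(\om)+D|\le M$, $F_{P,K}(\om,D)\le M$ and $|D'-D|\le1/\Lambda$, then
$F_{P,K}(\om,D')\le F_{P,K}(\om,D)+\Lambda|D'-D|$. In particular, if
$|P|_\infty,J(P,K)\le M$ and $0<t\le1$, then $K$ tolerates $(\Lambda/t)^2I$ at
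$(P,J(P,K)+t)$.
\item If $K$ also stabilizes $P+\Delta$, then
$F_{P+\Delta,K}(\om,D)=F_{P,K}(\om,\Delta(\om)+D)$.
\item If $K$ tolerates $\Phi$ at $(P,\gamma)$ and $|\Delta\Phi^{1/2}|_\infty\le1$,
then $J(P+\Delta,K)\le\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:coercive}, $\|Q_D\|\le M/c_0$. For $|D'-D|\le c_0/2M$, the matrix
$Q_{D'}=(Q_D)_{D'-D}$ therefore exists and lies within $2(M/c_0)^2|D'-D|$ of $Q_D$.
The function $f$ is Lipschitz on bounded sets.

(b) If $Q'$ belongs to the perturbed loop, then $(I+\Delta Q)(I-\Delta Q')=I$ and
$Q'=Q_\Delta$.

(c) We have $\|\Phi^{-1/2}Q\|<1$ at every frequency. Otherwise a rank-one $X$ with
$|X|\le1$ makes $I+X\Phi^{-1/2}Q$ singular, and $X\Phi^{-1/2}$ is in the tube. Hence
$\|\Delta Q\|<1$ on the circle, and $(I+\Delta Q)^{-1}$ is stable by the small gain
theorem. By \eqref{eq:lft}, $K$ stabilizes $P+\Delta$. Now apply (b).
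\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

Let $Z=\sum_{k=1}^\ell Z_kz^{-k}$ have independent $N(0,v)$ entries. Since
$|\sum_{k=1}^\ell e^{2jk\om}|\le1/|\sin\om|$,
\begin{equation}\label{eq:var}
\operatorname{Var}\Re\langle X,Z(\om)\rangle
\le\frac v2\Big(\ell+\frac1{|\sin\om|}\Big)\qquad\text{for }|X|\le1 .
\end{equation}

\paragraph{Constants.}
Put $c_1=q(4\Lambda(M+1)/\eta)^2$ and $\bar c=c_1+q+1$. Choose $a\in(0,1/8)$ with
\begin{equation}\label{eq:a}
\big((1+a)^2(1-2a)^{-2}-1\big)\bar c+(2q+1)a\le\eta/2 .
\end{equation}
Set $\Lambda_1=\Lambda(M+1+a^{-1/2})$, $\Theta=2\Lambda_1/\eta$ and
$h=\sqrt a/(4\Theta)$. Choose $\tau$ with $(4\Theta+\sqrt{\bar c})\tau\le a/2$. Let
$\ell=r+n$ and
\[
\lambda^2=(1+a)(1-2a)^{-2}\sigma^2\ell\log(2/\delta).
\]

\paragraph{The learner.}
\begin{enumerate}
\item \emph{Fit a coarse model.} Apply an impulse to each input, with total energy
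$A\sigma^2n\log(2n)$, and read off an estimate $\wh G\in\FIR_n$. A polynomial with
$n$ independent standard Gaussian coefficients has supremum norm
$O(\sqrt{n\log(2n/\delta')})$ with probability $1-\delta'$
\cite[Lemma 3.2]{tbpr}. So we can choose $A$ such that $|\wh G-G_n|_\infty\le\tau$
with probability at least $1-\eta/2$. We may round $\wh G$ to rational
coefficients, which makes the choices below measurable. Put $\wh P=G_u+\wh G$.

\item \emph{Design the controller and the weight.} Give up if
$|\wh P|_\infty>M+1$ or $C_n(\wh P,\gamma-\eta/2)>c_1$. Otherwise choose $K$, and a
weight $\Phi=WW^*\succeq aI$ of degree less than $n$ that $K$ tolerates at
$(\wh P,\gamma-\eta/2)$, such that
\[\int\Tr\Phi\le C_n(\wh P,\gamma-\eta/2)+(q+1)a\le\bar c .\]
Let $\wt W$ be $\Phi^{1/2}$ with its eigenvalues clipped at $\Theta$. Then
$\Pi=W^{-1}\wt W$ satisfies $\|\Pi(\om)\|\le1$.

\item \emph{Screen all frequencies.} Use the $q$ columns of $\lambda W$ as inputs.
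Let $\lambda Y$ be the $z$-transform of the outputs at times $1,\dots,\ell$. Flag a
cell if it contains a point where $\sin\om<1/(a\ell)$ or $|(Y-\wh GW)\Pi|>a$.

\item \emph{Retest the flagged cells.} For a flagged cell with center $\om$, apply
multiples of $\cos\om t$ and $\sin\om t$, $0\le t<2r$, to each input, with total
energy $e$. Combine the two responses as real and imaginary parts, multiply by
$e^{-j\om t}$, and average over $r\le t<2r$. After normalization this estimates
$G_r(\om)$, with bias at most $\tau$ and Gaussian noise of variance $4q\sigma^2/e$
per entry. In round $i=1,2,\dots$, take $e=O(\sigma^2iL)$ large enough that the
error exceeds $1/(8\Theta)$ with probability at most $(\delta/4)^i$. Clear the cell
in the first round whose estimate is within $1/(4\Theta)$ of $\wh G(\om)$. Return
$K$ once all flagged cells are cleared.
\end{enumerate}

Condition on $\wh G$ and put $\Delta=G_r-\wh G$. Then
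\begin{equation}\label{eq:resid}
Y-\wh GW=\Delta W+Y_{\rm tail}+Z ,
\end{equation}
where $Z$ is as in \eqref{eq:var} with $v=\sigma^2/\lambda^2$. The term
$Y_{\rm tail}$ consists of $n$ coefficients of $(G-G_r)W$. By the Cauchy--Schwarz
and Young inequalities, $|Y_{\rm tail}|_\infty\le\tau\sqrt{\bar c}$.

\paragraph{Soundness.}
First, $K$ tolerates $\wt W^2$ at $(\wh P,\gamma)$. Indeed, let $|D\wt W|\le1$, and
let $D_1$ be $D$ composed with the projection onto the unclipped eigenspaces. Then
$D_1$ is in the tube of $\Phi$, $|D_1|\le a^{-1/2}$ and $|D-D_1|\le1/\Theta$, so
Lemma~\ref{lem:pert}(a) applies.

Suppose $J(P,K)>\gamma$. By Lemma~\ref{lem:pert}(c),
$|(G-\wh G)\wt W|_\infty>1$. Hence $\mu:=|\Delta\wt W|_\infty\ge1-\tau\Theta$. Let
$\om_0\in[0,\pi]$ attain this maximum, and put $X=(\Delta\wt W\Pi^*)(\om_0)/\mu$,
so that $|X|\le1$. If the cell of $\om_0$ is not flagged, then
$\sin\om_0\ge1/(a\ell)$, and \eqref{eq:resid} gives
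\[
\Re\langle X,Z(\om_0)\rangle\le a-\mu+\tau\sqrt{\bar c}\le-(1-2a).
\]
By \eqref{eq:var} and the choice of $\lambda$, this has probability at most
$\delta/2$.

Next, $|\Delta(\om_0)|\ge\mu/\Theta$ and $|\Delta|_\infty\le\mu/\sqrt a$. At the
center $\om$ of this cell, Bernstein's inequality gives
$|\Delta(\om)|\ge\mu/\Theta-h\mu/\sqrt a\ge1/(2\Theta)$. If the cell is flagged, it
is therefore cleared with probability at most $\sum_i(\delta/4)^i\le\delta/2$. So
$K$ is returned with probability at most $\delta$.

\paragraph{Energy.}
We may assume $C_n(P,\gamma-\eta)<\infty$. Suppose step 1 succeeds, so that
$|\wh P-P|_\infty\le2\tau\le\eta/(4\Lambda_1)$. Let $K'$ tolerate $\Phi'$ at
$(P,\gamma-\eta)$. Lemma~\ref{lem:pert} shows that $J(\wh P,K')\le\gamma-3\eta/4$,
and that $K'$ tolerates both $(c_1/q)I$ and $\Phi'+aI$ at $(\wh P,\gamma-\eta/2)$.
So the learner does not give up, and
$\int\Tr\Phi\le C_n(P,\gamma-\eta)+(2q+1)a$. Once $\log(2/\delta)\le(1+a)L$,
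\eqref{eq:a} bounds the energy of step 3 by
\[
\lambda^2\int\Tr\Phi\le\big(C_n(P,\gamma-\eta)+\eta/2\big)\sigma^2\ell L .
\]

We also have $|\Delta|_\infty\le3\tau$. Apart from $O(1)$ cells near $0$ and $\pi$,
a cell $S$ with center $\om$ is therefore flagged only if $\max_S|Z|>a/2$. Since
\[
\mathbb E\max_S|Z|^2\le2\,\mathbb E|Z(\om)|^2
+\frac{2h}r\int_S\mathbb E|Z'(\theta)|^2\,d\theta
=O(\sigma^2\ell/\lambda^2)=O(1/L),
\]
the expected number of flagged cells is $O(1+r/L)$. As $3\tau\le1/(8\Theta)$, round
$i$ clears a cell except with probability $(\delta/4)^i$. So each flagged cell
costs $O(\sigma^2L)$ in expectation. By Markov's inequality, step 4 uses more than
$\eta\sigma^2rL/2$ with probability $O(1/r+1/L)$. This is at most $\eta/2$ for
suitable $r_0,\delta_0$, which proves Theorem~\ref{thm:upper}.

\subsection{Proof of the lower bound}\label{sec:lower}

For a stable $\Delta$, let $\cI(\Delta)=\frac1{2\sigma^2}\sum|(\Delta u)_t|^2$,
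summed over all samples that the learner observes. This random variable is the
information collected about the perturbation $\Delta$.

\begin{lem}\label{lem:com}
Let $\cA$ be an event, determined by the learner's record, on which the learner
stops. For $a\in(0,1)$ and $L'>0$,
\[
\Pr\nolimits_G\big(\cA,\ \cI(\Delta)\le(1-a)^2L'\big)
\le e^{(1-a)L'}\Pr\nolimits_{G+\Delta}(\cA)+e^{-a^2L'/4}.
\]
\end{lem}

\begin{proof}
Let $\xi_t$ be the noise under $G$. The likelihood ratio of $G$ to $G+\Delta$ is
$e^{\cI+\mathcal M}$, where
$\mathcal M=-\sigma^{-2}\sum\langle\xi_t,(\Delta u)_t\rangle$. For every $\theta$,
the running value of $e^{\theta\mathcal M-\theta^2\cI}$ is a martingale under $G$.
Optional stopping and optimization over $\theta$ give
$\Pr_G(\mathcal M>x,\,\cI\le I_0)\le e^{-x^2/4I_0}$. Take $I_0=(1-a)^2L'$ and
$x=a(1-a)L'$. On the rest of $\{\cI\le I_0\}$, the ratio is at most $e^{(1-a)L'}$.
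\end{proof}

Our perturbations are narrow resonances. For a complex matrix $D$, define
\[
b_\om(z)=\frac1r\sum_{k=1}^re^{j\om k}z^{-k},\qquad
\Delta_{\om,D}=Db_\om+\overline Db_{-\om}\in\FIR_r .
\]
The coefficients of $\Delta_{\om,D}$ have norm at most $2|D|/r$. With distances
taken on the circle,
\begin{equation}\label{eq:b}
|b_\om(\theta)|\le\min\Big\{1,\frac\pi{r\operatorname{dist}(\theta,\om)}\Big\},
\qquad|b_\om(\theta)-1|\le r|\theta-\om| .
\end{equation}
Let $\Psi(\theta)=\sum_i\hat u_i(\theta)\hat u_i(\theta)^*$, where $\hat u_i$ is
the Fourier transform of the input of query $i$. Then $\int\Tr\Psi=E$. Put
$\Psi_\om=\int|b_\om|^2\Psi$. Call $\om$ \emph{interior} if
$r^{-1/4}\le\om\le\pi-r^{-1/4}$.

\begin{lem}\label{lem:bump}
For $h\in(0,1)$ there is an even trigonometric polynomial $\chi\ge0$ of degree less
than $r$, with $\int\chi\le e^{2h}/r$ and $\chi\ge1$ on $[-h/r,h/r]$, such that
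$\Psi_\om\preceq(\chi*\Psi)(\om')$ whenever $|\om'-\om|\le h/r$. Moreover, for
interior $\om$,
\begin{equation}\label{eq:info}
\sigma\sqrt{\cI(\Delta_{\om,D})}\le|D\Psi_\om^{1/2}|+\pi r^{-3/4}|D|\sqrt E .
\end{equation}
\end{lem}

\begin{proof}
Let $e_m(x)=\frac1r\sum_{k=1}^r(k/r)^me^{jkx}$ and
$\chi=e^h\sum_{m\ge0}\frac{h^m}{m!}|e_m|^2$. The bound on $\int\chi$ follows from
$\int|e_m|^2\le1/r$. By Taylor expansion,
\[
b_\om(\theta)=\sum_{m\ge0}\frac{(jr(\om-\om'))^m}{m!}\,e_m(\om'-\theta).
\]
Cauchy--Schwarz then gives $|b_\om(\theta)|^2\le\chi(\om'-\theta)$. This yields the
bound on $\Psi_\om$, and taking $\theta=\om$ yields $\chi\ge1$ on $[-h/r,h/r]$.

By Parseval's identity and symmetry,
$\sigma^2\cI(\Delta)\le\int_0^\pi|\Delta\Psi^{1/2}|^2\,d\theta/2\pi$. On $[0,\pi]$
we have $|b_{-\om}|\le\pi r^{-3/4}$. The triangle inequality gives \eqref{eq:info}.
\end{proof}

We now prove Theorem~\ref{thm:lower} by showing that the returned controller
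tolerates a weight built from the learner's own input spectrum.

If no controller has $J(P,K)\le\gamma$, then $E=\infty$ with probability at least
$1-\delta$. Otherwise Lemma~\ref{lem:pert}(a) gives
$C_r:=C_r(P,\gamma+\eta)\le\bar c:=q(\Lambda(M)/\eta)^2$. Choose constants in the
following order.
\begin{itemize}
\item Take $a\in(0,1/4)$ with $((1-3a)^{-2}e^{2a}-1)\bar c+qa\le\eta/2$, and set
$B=2a^{-1/2}$.
\item Take $h\le a$ with $3ha^{-1/2}\le\eta/\Lambda(M+B)$.
\item Take $\zeta>0$ with $24e^2\bar c\,\zeta/h<\eta/2$, and set
$\Theta^2=e^2\bar c/\zeta$.
\item Let $\cD$ be a finite $(h/\Theta)$-net inside the ball
$\{|D|\le a^{-1/2}\}$.
\end{itemize}

Call a cell with interior center $\om$ \emph{missed} if the learner returns a
controller $K$ and, for some $D\in\cD$,
\[
\cI(\Delta_{\om,D})\le(1-a)^2L\quad\text{and}\quad J(P+\Delta_{\om,D},K)>\gamma .
\]
By Lemma~\ref{lem:com} and soundness, a given cell is missed under $G$ with
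probability at most $(\#\cD)(\delta^a+\delta^{a^2/4})$. By Markov's inequality, for
small $\delta_0$ the following holds with probability at least $1-\eta$: at most
$\zeta N$ cells are missed, and any returned controller has $J(P,K)\le\gamma$.
Suppose that on this event $E\le(C_r-\eta)\sigma^2rL$. We derive a contradiction.

Put $\Phi_0=\chi*\Psi/(\sigma^2L)$, so that $\int\Tr\Phi_0\le e^{2h}(C_r-\eta)$.
Call a cell \emph{exceptional} if it is missed, or its center $\om$ is not
interior, or $\Tr\Psi_\om>\Theta^2\sigma^2L$. In the last case
$\Tr\Phi_0>\Theta^2$ on the whole cell, so there are at most $\zeta N$ cells of
that kind. For large $r$, at most $3\zeta N\le12\zeta r/h$ cells are exceptional.
Summing over their centers $\om_i$, define
\[
\Phi=(1-3a)^{-2}\Phi_0+aI
+\frac{\bar c}q\sum_i\big[\chi(\cdot-\om_i)+\chi(\cdot+\om_i)\big]I .
\]
This is a weight of degree less than $r$, and our choices give
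$\int\Tr\Phi<C_r$. It remains to show that $K$ tolerates $\Phi$ at
$(P,\gamma+\eta)$.

Let $\om'$ lie in the cell with center $\om$, and let $D'$ be in the tube at
$\om'$. If the cell is exceptional, then $|D'|\le\eta/\Lambda(M)$, and
Lemma~\ref{lem:pert}(a) gives $F_{P,K}(\om',D')\le\gamma+\eta$.

Otherwise, use $|D'|\le a^{-1/2}$ to pick $D\in\cD$ with $|D-D'|\le h/\Theta$, and
put $\Delta=\Delta_{\om,D}$. By Lemma~\ref{lem:bump}, for large $r$,
\[
\sqrt{\cI(\Delta)/L}\le(1-3a)+h+\pi r^{-1/4}\sqrt{\bar c/a}\le1-a .
\]
The cell is not missed, so $J(P+\Delta,K)\le\gamma$. Hence
$F_{P,K}(\om',\Delta(\om'))\le\gamma$ by Lemma~\ref{lem:pert}(b). By \eqref{eq:b},
$|\Delta|_\infty\le B$ and
\[
|\Delta(\om')-D'|\le h+(h+\pi r^{-3/4})a^{-1/2}\le3ha^{-1/2}.
\]
Lemma~\ref{lem:pert}(a) again gives $F_{P,K}(\om',D')\le\gamma+\eta$. This
contradicts the definition of $C_r$ and proves Theorem~\ref{thm:lower}.

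\section{Truncation and the Exact Limit}

We now deduce Theorem~\ref{thm:main}. For the class $\FIR_r$, part (b) follows from
Theorem~\ref{thm:lower} with arbitrarily small $\eta$, because $C_r\ge C$ and
$C(P,\cdot)$ is continuous at $\gamma$.

For the decay class, fix $a\in(0,1)$ and put $r'=\lfloor(1-a)r\rfloor$. The
coefficients of $G$ decay geometrically. So there is $g'<\bar g$ such that
$|g_k|\le g'\rho^k$ for all $k$ and all $\rho$ close to one. Since
$\rho^{r'}=(1-\rho)^{1-a+o(1)}$, we eventually have
$B/r'\le(\bar g-g')\rho^{r'}$. The class then contains all the perturbed plants of
Theorem~\ref{thm:lower} at length $r'$. Letting $a\to0$ gives (b).

For part (a), let $\tau_i,A_i$ be the constants of Theorem~\ref{thm:upper} for
$M=i$ and $\eta=1/i$. Choose $n_i\ge i$ with $e^{-\sqrt{n_i}}\le\tau_i$. Use the
learner of that theorem with $n=n_i$ and length $\lceil(1+1/i)r\rceil$. Beyond this
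length, the tail sum is zero on $\FIR_r$ and at most $\bar g(1-\rho)^{1/i}$ on the
decay class.

Let $i\to\infty$ slowly enough that the conditions on $r$ and $\delta$ hold, the
tail is at most $\tau_i/\sqrt{n_i}$, and $(1+A_i)n_i\log(2n_i)=o(r)$. This choice
does not depend on $G$, and the learners are $\delta$-sound. For a fixed $G$ and
large $i$, we have $|P|_\infty\le i$ and
$|G-G_{n_i}|_\infty\le e^{-\sqrt{n_i}}$. Finally,
$\limsup_iC_{n_i}(P,\gamma-1/i)\le C(P,\gamma')$ for every $\gamma'<\gamma$.
Continuity at $\gamma$ completes the proof.

\section{The Price of Robust Controller Design}

In this section $\cK$ is the set of all controllers. The transfer functions $Q$ of
the stabilizing controllers then form the affine space
\[
\mathcal Q=\{Q\text{ stable}:\ PQ,\ QP\text{ and }P-PQP\text{ are stable}\},
\]
and $K=Q(I-PQ)^{-1}$. Adding a stable system to $P$ does not change $\mathcal Q$.

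\subsection{Stabilization}

\begin{prop}
As $\gamma\to\infty$, the price $C(P,\gamma)$ decreases to
$\inf_{Q\in\mathcal Q}\|Q\|_{\mathcal H_2}^2$, which depends only on $G_u$.
\end{prop}

\begin{proof}
The proof of Lemma~\ref{lem:pert}(c) shows that a tolerated weight satisfies
$\Phi\succ QQ^*$. Conversely, if $\Phi\succ QQ^*$, then $I+DQ$ is invertible on the
tube. By compactness, $\Phi$ is tolerated at some finite level.
\end{proof}

The limit is the least control power that stabilizes the plant under unit white
sensor noise. Every specification costs at least this much.

\subsection{Near-optimal performance}

We prove Theorem~\ref{thm:price}. A simple singular value depends analytically on
the matrix, so $\|T_\star(\om)\|$ is real-analytic near $\Omega$. The set of
accumulation points of $\Omega$ is therefore open and closed. Hence $\Omega$ is
finite or is the whole circle.

If $\Omega$ is finite, then
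$\gs-\|T_\star(\om)\|\ge c\operatorname{dist}(\om,\Omega)^{2k}$ for some $c>0$ and
$k\ge1$. By Lemma~\ref{lem:pert}(a), $K_\star$ tolerates
$\Lambda^2\min\{1,\eps+\gs-\|T_\star\|\}^{-2}I$ at level $\gs+\eps$. The integral
of this weight is $O(\eps^{-2+1/(2k)})$, which proves (a).

From now on $\Omega$ is the whole circle. Let $x(\om),y(\om)$ be unit vectors with
$T_\star y=\gs x$, and put
\[
T_2=V_1\begin{bmatrix}-P\\I\end{bmatrix},\quad
T_3=\begin{bmatrix}I&P\end{bmatrix}V_2,\quad
\wt x_Q=\begin{bmatrix}I-PQ\\Q\end{bmatrix}^*V_1^*x,\quad
\wt y_Q=\begin{bmatrix}-Q&I-QP\end{bmatrix}V_2y .
\]
We drop the subscript when $Q=Q_\star$. By \eqref{eq:lft},
\[
\alpha_\om(X)=\Re x^*T_2XT_3y,\qquad\beta_\om(D)=\Re\wt x^*D\wt y,\qquad
s=|\wt x||\wt y| .
\]
These do not depend on the common phase of $x$ and $y$, so they are continuous in
$\om$. For fixed $X\in\mathcal Q-Q_\star$, the controller with $Q=Q_\star+\eps X$
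satisfies, uniformly in $\om$ and in bounded $D$,
\begin{equation}\label{eq:taylor}
F_{P,K}(\om,\eps D)=\gs+\eps\big(\alpha_\om(X)+\beta_\om(D)\big)+O(\eps^2).
\end{equation}

\begin{lem}\label{lem:dual}
\begin{enumerate}[(a)]
\item The set $\cN$ is nonempty. If $m$ is continuous and even and
$u>\max_{\nu\in\cN}\int m\,d\nu$, then some $X\in\mathcal Q-Q_\star$ has
$\alpha_\om(X)+m(\om)<u$ for all $\om$.
\item Fix $R$. If $J(P,K)\le\gs+R\eps$, then there is a continuous function $U$
such that
\[
F_{P,K}(\om,\eps D)\ge\gs+\eps\big(U(\om)+\beta_\om(D)\big)\quad
\text{for all $\om$ and all }|D|\le R,
\]
and $\int U\,d\nu\ge-O(\sqrt\eps)$, uniformly in $K$ and $\nu\in\cN$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The even probability measures form a convex, weak-$*$ compact set. Sion's
minimax theorem gives
\[
\inf_X\max_\nu\int(\alpha(X)+m)\,d\nu=\max_\nu\inf_X\int(\alpha(X)+m)\,d\nu .
\]
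Since $X$ ranges over a linear space, the inner infimum is $\int m\,d\nu$ on $\cN$
and $-\infty$ elsewhere. If $\cN$ were empty, some $X$ would have $\alpha(X)<0$
everywhere, and \eqref{eq:taylor} would contradict the optimality of $K_\star$.

(b) By \eqref{eq:coercive}, $Q$ is bounded uniformly in $K$. Write
$\alpha=\alpha_\om(Q-Q_\star)$. Testing the perturbed closed loop against $x$ and
$y$ and using \eqref{eq:lft} gives
\[
F_{P,K}(\om,\eps D)\ge\gs+\alpha+\eps\Re\wt x_Q^*D\wt y_Q-O(\eps^2).
\]
So we may take $U=\alpha/\eps-c'(|\wt x_Q-\wt x|+|\wt y_Q-\wt y|+\eps)$ for a
constant $c'$. The first term has $\nu$-integral zero.

For the other terms, let $T=T_\star+T_2(Q-Q_\star)T_3$ be the closed loop of $K$.
Then $Ty-\gs x=-T_2(\wt y_Q-\wt y)$, and
\[
\int|Ty-\gs x|^2\,d\nu=\int\big(|Ty|^2-\gs^2-2\gs\alpha\big)\,d\nu=O(\eps).
\]
Scaling $Q$ in \eqref{eq:coercive} gives $\|T_2XT_3\|\ge c_0\|X\|$ for all matrices
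$X$. So $T_2$ and $T_3^*$ are uniformly injective, and
$\int|\wt y_Q-\wt y|^2d\nu=O(\eps)$. The same argument applies to
$T^*x-\gs y=T_3^*(\wt x_Q-\wt x)$.
\end{proof}

For every measurable set $\Gamma$ and function $t>0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Big(\int_\Gamma(s\nu')^{2/3}\Big)^3\le\Big(\int st\,d\nu\Big)^2\int_\Gamma t^{-2}.
\end{equation}

\paragraph{Lower bound on the price.}
Let $K$ tolerate $\Phi$ at $(P,\gs+\eps)$. Fix $R\ge1$ and put
$t=\min\{R,(\eps^2\Tr\Phi)^{-1/2}\}$. The tube contains $\eps D$ whenever
$|D|\le t$. Lemma~\ref{lem:dual}(b) therefore gives $U+st\le1$, and so
$\int st\,d\nu\le1+O(\sqrt\eps)$ for all $\nu\in\cN$. By \eqref{eq:holder},
\[
\kappa\le\big(1+O(\sqrt\eps)\big)\Big(\eps^2\int\Tr\Phi+R^{-2}\Big).
\]
Let $\eps\to0$ and then $R\to\infty$. If $K=K_\star$, then \eqref{eq:taylor} gives
$st\le1+O(\eps)$ pointwise, and the same bound holds with $\kappa_0$.

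\paragraph{Upper bound on the price.}
For fixed $\nu$ and $\Gamma$ the whole circle, continuous even functions $t$ come
arbitrarily close to equality in \eqref{eq:holder}. To see this, take
$t=\max\{\zeta,(s\nu'+\zeta)^{-1/3}\}$, and redefine it to be $\zeta$ on a null set
that carries the singular part of $\nu$. Approximate this function by Lusin's
theorem, keeping its bounds, and let $\zeta\to0$.

Fix $c'>\kappa$. Apply Sion's theorem to $\int st\,d\nu$, with $\nu\in\cN$ and with
$t$ in the convex set of positive, even, continuous functions satisfying
$\int t^{-2}\le c'$. The value is $\sqrt{\kappa/c'}$. So one such $t$ has
$\max_{\nu\in\cN}\int st\,d\nu<1$. Define
\[
\Phi=t^{-2}\Big(\frac{\wt y\wt y^*}{|\wt y|^2+\zeta}+\zeta I\Big).
\]
For any weight, the maximum of $\beta_\om$ over the tube is
$m_\Phi=|\wt x|(\wt y^*\Phi^{-1}\wt y)^{1/2}$. For this weight,
$m_\Phi\le t|\wt x|(|\wt y|^2+\zeta)^{1/2}$ and $\Tr\Phi\le(1+q\zeta)t^{-2}$. Take
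$\zeta$ small and approximate $\Phi$ from above by a polynomial. We conclude that
for every $c>\kappa$ there is a polynomial weight with
\begin{equation}\label{eq:design}
\int\Tr\Phi<c,\qquad\max_{\nu\in\cN}\int m_\Phi\,d\nu<1 .
\end{equation}
By Lemma~\ref{lem:dual}(a) and \eqref{eq:taylor}, some controller tolerates
$\Phi/\eps^2$ at $(P,\gs+\eps)$ for all small $\eps$. For $K_\star$, use
$t=(s^2+\zeta')^{-1/2}$ with small $\zeta'>0$, and $X=0$. This proves
Theorem~\ref{thm:price}.

\subsection{Three examples}\label{sec:examples}

\paragraph{Control can be polynomially cheaper than identification.}
Let $P=z^{-1}$ and $f^2=|W_1(1-PQ)|^2+|Q|^2$, where $W_1=1/(3-2z^{-1})$. With
$v=1-\cos\om$, we have $|W_1|^{-2}=1+12v$. Minimizing over $Q$ at one frequency
gives
\begin{equation}\label{eq:pointwise}
f^2\ge(1+12v+|P|^2)^{-1}.
\end{equation}
The choice $Q\equiv1/2$ gives $f^2=\frac14+\frac{1+4v}{4(1+12v)}$. Hence
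$\gs^2=1/2$ and $\Omega=\{0\}$, and Theorem~\ref{thm:price}(a) holds with $k=1$.

Conversely, let $\Phi$ be tolerated at level $\gs+\eps$, and put
$t=\min\{1,\Phi^{-1/2}\}$. Applying \eqref{eq:pointwise} to the plant value
$(1-t)P(\om)$ gives $t\le1-(1-t)^2\le6(\om^2+\eps)$. Therefore
\[
C(P,\gs+\eps)=\Theta(\eps^{-3/2}).
\]

\paragraph{Robust synthesis can beat certainty equivalence by any factor.}
Let $G_u=1/(z-z_0)$ with $z_0>1$, let $G$ be any stable system, and let $f=|Q|$.
Then $\mathcal Q$ consists of the functions $\frac{z-z_0}{z_0z-1}X$ with $X$ stable
and $X(z_0)=z_0^2-1$. By the maximum principle, the optimum is
$X\equiv\gs=z_0^2-1$. Here $s=\gs^2$ and $\alpha_\om(Q-Q_\star)=\Re X(\om)-\gs$. So
the only member of $\cN$ is the Poisson measure, with
$\nu'=(z_0^2-1)/|z_0-e^{j\om}|^2$. Theorems~\ref{thm:price} and~\ref{thm:local}
apply, and
\[
\frac\kappa{\kappa_0}=\Big(\int(\nu')^{2/3}\Big)^3=\Theta(z_0-1)
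\qquad\text{as }z_0\downarrow1 .
\]
The optimal controller has no margin at any frequency, so it needs an accurate
model everywhere. The robust design gives up a little near $\om=0$ and gains a much
larger margin elsewhere.

\paragraph{The leading constant does not grow with dimension.}
For loop-shaping, $\wt x$ and $\wt y$ are images of unit vectors under blocks of
$H^*$ and $I-H$. In case (b) of Theorem~\ref{thm:price}, this gives
\[
\kappa\le\gs^2(1+\gs)^2
\]
for all $p$ and $q$, with no rank assumption on the plant. By comparison, the
weight $\eps^{-2}I$ of an unweighted model error $\eps$ costs $q/\eps^2$.

\section{Conclusion}

To first order, the energy needed to certify a controller is the memory of the
model class, times the noise level, times $\log(1/\delta)$, times the price of the
cheapest tolerable uncertainty. A coarse model, robust synthesis and a shaped
validation experiment attain this value, and no other method does better. Several
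questions remain.

\paragraph{Computation.}
Our results concern information. The joint choice of controller and weight is not a
convex problem in general, and we give no efficient algorithm for it.

\paragraph{Short memory and rough plants.}
The exact constants are limits with the plant and its dimensions fixed. For plants
that use their full memory, our bounds leave a factor of two and an additive
$O(\sigma^2r\log r)$. We have not optimized $r_0$ and $\delta_0$.

\paragraph{Other experimental conditions.}
We assumed white output noise, an energy budget and a known unstable part. Process
noise, amplitude limits and unknown unstable poles may lead to different prices.

\appendix
\section{Proof of Theorem~\ref{thm:local}}

For a stable $\Delta$, let $\beta(\Delta)$ be the function
$\om\mapsto\beta_\om(\Delta(\om))$, and let
$\bar\beta(\Delta)=\int\beta(\Delta)\,d\nu$. If
$J(P+\eps\Delta,K)\le\gs+O(\eps)$, then $J(P,K)\le\gs+O(\eps)$ by
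Lemma~\ref{lem:pert}. Lemma~\ref{lem:dual}(b) then gives, at every frequency,
\begin{equation}\label{eq:A1}
J(P+\eps\Delta,K)\ge\gs+\eps\big(U+\beta(\Delta)\big).
\end{equation}
Integrating against $\nu$ bounds $\gs(P+\eps\Delta)$ from below.
Lemma~\ref{lem:dual}(a) and \eqref{eq:taylor} give the matching upper bound, so
\begin{equation}\label{eq:A2}
\gs(P+\eps\Delta)=\gs+\eps\bar\beta(\Delta)+o(\eps).
\end{equation}
Now fix finitely many $\Delta_i$ and numbers $u_i$. Suppose that one controller is
within $u_i\eps+o(\eps)$ of optimal for each $P+\eps\Delta_i$. The same $U$ serves
in \eqref{eq:A1} for all $i$. Taking the maximum and integrating gives
\begin{equation}\label{eq:list}
\int\max_i\big[\beta(\Delta_i)-\bar\beta(\Delta_i)-u_i\big]\,d\nu\le o(1)
\qquad\text{as }\eps\to0 .
\end{equation}

\paragraph{Part (a).}
Take $\Phi=WW^*$ from \eqref{eq:design}, of degree less than $n$, and take $a>0$
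with $(1+a)\int\Tr\Phi\le c$. Use the columns of $\lambda W$ as inputs, where
$\lambda^2=(1+a)\sigma^2r\log r/\eps^2$, and record $\ell=r+n$ outputs. Subtracting
the response of $P$ and dividing by $\lambda\eps$ leaves $\Delta W+Z$. Here $Z$ is
as in \eqref{eq:var} with $v=1/((1+a)r\log r)$, so its law does not depend on
$\eps$. The estimate is
\[\wh\Delta=\Delta+ZW^{-1}.\]

We claim that $|Z|_\infty\le1$ with probability tending to one. By Bernstein's
inequality, $|Z|_\infty\le(1-h)^{-2}\max\Re\langle X,Z(\om)\rangle$, where $\om$
ranges over a grid of spacing $h/\ell$ and $X$ over an $h$-net of the unit sphere.
For small $h$, \eqref{eq:var} shows that each of the $O(r)$ terms with
$|\sin\om|\ge1/(h\ell)$ exceeds $(1-h)^2$ with probability at most $r^{-1-a/2}$.
The other $O(1)$ terms have variance $O(1/\log r)$. This proves the claim. Also,
$\mathbb E|Z(\om)|^2=O(1/\log r)$, so $\bar\beta(ZW^{-1})\to0$ in probability.

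The learner returns a controller that tolerates $\Phi/\eps^2$ at
$(P+\eps\wh\Delta,\wh\gamma)$, with $\wh\gamma$ within $\eps^2$ of the least
possible level. If $|Z|_\infty\le1$, then the true plant lies in the tube, and
$J(P+\eps\Delta,K)\le\wh\gamma$. Apply Lemma~\ref{lem:dual}(a) with
$m=\beta(\wh\Delta)+m_\Phi$, and then use \eqref{eq:taylor} and \eqref{eq:A2}. This
gives
\[
\wh\gamma-\gs(P+\eps\Delta)\le
\eps\Big(\int m_\Phi\,d\nu+\bar\beta(ZW^{-1})\Big)+o(\eps).
\]
The error term is uniform. Indeed, for fixed $r$ the pair $(\Delta,Z)$ ranges over
a compact set, and by Lemma~\ref{lem:pert} both optimal levels are
$O(\eps)$-Lipschitz in it. Since $\int m_\Phi\,d\nu<1$, part (a) follows.

\paragraph{Part (b).}
Fix a small $a$ with $1/a$ an integer, and use cells with $h=a^2$. Below, $O(a)$
hides constants that depend only on $P$, the $V_i$ and $c$, and $o(1)$ refers to
$r\to\infty$.

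\emph{The prior.} Fill the interior frequencies with blocks of $\lceil r^a\rceil$
consecutive cells, separated by gaps of $\lceil r^{a/2}\rceil$ cells. The blocks
cover a fraction $1-o(1)$ of $[0,\pi]$, and their number $n$ satisfies
$\log n=(1-a+o(1))\log r$. An \emph{option} is a cell of a block together with a
height $t\in\{a,2a,\dots,1/a\}$. Its resonance is $\Delta_{\om,tD_\om}$, where
$\om$ is the center of the cell, $|D_\om|=1$ and $\beta_\om(D_\om)=s(\om)$.
Independently, each block chooses to be empty with probability $1-a$, and otherwise
chooses one of its options uniformly. Let $\Delta$ be the sum of the chosen
resonances.

By \eqref{eq:b}, at any frequency all terms except the nearest contribute a total
of order $r^{-a/2}+r^{-a}\log r$. So, uniformly over the support of the prior and
for large $r$:
\begin{itemize}
\item $|\Delta|_\infty\le R:=2/a$;
\item $\beta(\Delta)\ge st-O(a)$ on the cell of a chosen option of height $t$;
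\item $\int|\Delta|\,d\nu=o(1)$, because $\int|\Delta|$ is of order at most
$n\log r/r$ and $\nu$ is absolutely continuous.
\end{itemize}

\emph{What one controller can cover.} Let $\mathcal L$ be the set of $\Delta$ in
the support for which the returned controller succeeds. A choice of a block is
\emph{listed} if some member of $\mathcal L$ makes it. Let $t(\om)$ be the largest
listed height in the cell of $|\om|$, and zero if there is none. If $\mathcal L$ is
nonempty, apply \eqref{eq:list} to its members with $u_i=1$. For large $r$ and then
small $\eps$, the three facts above give
\begin{equation}\label{eq:cover}
\int st\,d\nu\le1+O(a).
\end{equation}

\emph{What it must cover.} Call an option \emph{cheap} if its resonance $\Delta'$
has $\cI(\eps\Delta')\le(1-a)^2\log n$. Let $\cA_i$ be the event that the true
choices of all blocks other than $i$ are listed. The events
\[\cA_i\cap\{\text{the true choice of block $i$ is not listed}\}\]
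are disjoint, so their probabilities sum to at most one. Fix the choices outside
block $i$, and fix an option $o$ of that block. Lemma~\ref{lem:com} gives
\[
\Pr(\cA_i,\ o\text{ cheap and unlisted}\mid i\text{ is empty})
\le n^{1-a}\Pr(\cA_i,\ o\text{ unlisted}\mid i\text{ chooses }o)+n^{-a^2/4}.
\]
Average over the other choices, over $o$ and over $i$. By the disjointness, the
right side averages to at most $n^{-a}/a+n^{-a^2/4}=o(1)$, for every learner and
every $\eps$.

Success implies every $\cA_i$. Suppose the probability of success under the prior
does not tend to zero. Then, for arbitrarily large $r$ and small $\eps$, there is a
successful outcome with two further properties. At most a fraction $2a$ of the
blocks are nonempty. At most a fraction $a$ of the cells lie in an empty block and
carry a cheap unlisted option. So all cheap options are listed on a symmetric set
of frequencies $\Gamma$ of measure at least $1-4a$.

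Put $\varphi=\eps^2\Tr(\chi*\Psi)/(\sigma^2\log n)$, so that
$\int\varphi\le c+O(a)$. By Lemma~\ref{lem:bump}, every height up to
$(1-2a)\varphi(\om)^{-1/2}$ is cheap in the cell of $\om$. Hence
$t+a\ge\min\{1/a,(1-2a)\varphi^{-1/2}\}$ on $\Gamma$. Applying \eqref{eq:holder} to
$t+a$ and using \eqref{eq:cover} gives
\[
\Big(\int_\Gamma(s\nu')^{2/3}\Big)^3\le c+O(a).
\]
As $a\to0$, the left side tends to $\kappa$, uniformly in $\Gamma$. For small $a$
this contradicts $c<\kappa$.

\paragraph{Part (c).}
Let $W$ be any fixed FIR prefilter with a stable inverse. Normalize it so that the
experiment has $\lambda^2=\sigma^2r\log r/\eps^2$. Then $\Phi=WW^*$ satisfies
$\int\Tr\Phi\le c<\int s^2$. Since $m_\Phi\ge s/\sqrt{\Tr\Phi}$, there are $a>0$
and an interval in $(0,\pi)$ on which $m_\Phi\ge1+a$.

This interval contains $\Theta(r)$ frequencies of the form $2\pi i/\ell$. At these
frequencies the values of $\beta(\Delta-\wh\Delta)=-\beta(ZW^{-1})$ are independent
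centered Gaussians, with variances $m_\Phi^2\ell/(2r\log r)$. Their maximum exceeds
$1+a/2$ with probability tending to one, while $\bar\beta(\Delta-\wh\Delta)\to0$ in
probability. Since $\nu$ has full support, with probability tending to one
\[
\int\big[\beta(\Delta-\wh\Delta)-\bar\beta(\Delta-\wh\Delta)-1\big]_+\,d\nu>0 .
\]
This integral is the left side of \eqref{eq:list} for the pairs
$(\Delta_1,u_1)=(\wh\Delta,0)$ and $(\Delta_2,u_2)=(\Delta,1)$. So for each such
$Z$ and all small $\eps$, a controller within $o(\eps)$ of optimal for
$P+\eps\wh\Delta$ fails on $P+\eps\Delta$. The law of $Z$ does not depend on
$\eps$, and dominated convergence completes the proof. \qed

\end{document}
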